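# Optimal Regret for Online Demand Fulfillment with Initial Inventory Placement

Claude

*Autonomous unpublished manuscript*

We determine the best possible regret for placing a single item in $I$ warehouses and then fulfilling, online, i.i.d. orders from $J$ demand regions. Arlotto, Keskin and Wei (2024) bound the minimum-inventory regret by $O(c_{\max}I^2J^2\log J/\lambda_{\min}^2)$, where $c_{\max}$ is the largest cost and $\lambda_{\min}$ is the smallest arrival probability. We give a policy with regret at most $112\,c_{\max}d/\lambda_{\min}$, where $d\le\min\{I,J\}$ is an explicit function of $I$ and the arrival distribution. For every $I$, every $J\ge3$ and every arrival distribution, we prove a matching lower bound, up to an absolute constant, that applies to all policies and all placements. We also find the worst-case rate at each finite horizon, and we sharpen the guarantee for the original score-based policy.

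## 1. Introduction

An online retailer first divides its stock among warehouses and then decides, order by order, where to ship from. Arlotto et al. (2024) evaluate the two decisions together through the *minimum-inventory regret*. They show that probabilistic fulfillment can have regret of order $\sqrt T$ over $T$ periods, whereas score-based fulfillment has regret at most

$$c_{\max}\,\frac{J^2(I+1)^2}{\lambda_{\min}^2}\,\bigl(1+2\log(2J)\bigr).\tag{1}$$

This bound does not depend on $T$, but it grows quickly with the network. With $I=J$ and equally likely regions, it is of order $J^6\log J$.

We ask how much of this growth is unavoidable. The answer is $c_{\max}d/\lambda_{\min}$, where $d\le\min\{I,J\}$ is an effective network size defined in Section 2.3. In the example above, the optimal order is $J^2$. The upper bound is smaller than (1) for all $I\ge1$ and $J\ge2$, including the constant. It also shows that worst-case regret stops growing once there are more warehouses than regions.

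The upper bound is attained by a new policy, *buffered fulfillment*. When an order arrives, the policy sets aside a safety stock at each warehouse, lowers the demand forecast of the ordering region only, and re-solves the fluid problem. Although each region leads to a different problem, the resulting shipments fit together inside one optimal plan, and they continue to do so when inventories are perturbed. This lets us charge the losses of all regions jointly to the demand fluctuations that exceed the safety stocks. No union bound over regions or warehouses is needed.

The same tools improve (1) for the unmodified score-based policy, to $O(c_{\max}I^2\min\{I,J\}/\lambda_{\min})$. We do not claim that this last bound is tight.

### 1.1. Literature Review

The closest work is Arlotto et al. (2024), whose model and regret criterion we adopt. Bound (1) is Theorem 3.2 of their April 2024 version. The journal version uses the term joint regret.

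Horizon-independent regret for re-solving policies was obtained by Jasin and Kumar (2012) under nondegeneracy. Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), Vera and Banerjee (2021) and Vera et al. (2021) removed that assumption. We use the compensated coupling of Vera and Banerjee, who also treat online matching, with a constant that grows with the numbers of types and usable resources. Our buffers are related to the thresholds with which Bumpensanti and Wang suppress small fluid probabilities. Besbes et al. (2025) study allocation with many types. Li and Zhang (2026) obtain constant regret without solving linear programs. They also report a construction of Zhang in which regret for general network revenue management is exponential in the number of resources, so some structure is needed for bounds like ours.

For lower bounds, Arlotto and Gurvich (2019, Lemma 1) analyze an example of Kleinberg with one resource, three types and regret $\Omega(1/\lambda_{\min})$. Our construction extends it to a network in which one rare region draws on many warehouses. This produces the additional factor $d$, for any arrival distribution and with free placement.

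Among related fulfillment models, Epstein and Ma (2024) give multiplicative guarantees for placement, and Ling et al. (2026) add replenishment. Finally, we use two classical properties of transportation problems: monotonicity of optimal flows (Shapley, 1962; Granot and Veinott, 1985), and the fact that marginal values form an optimal dual solution (Leonard, 1983). We prove the versions we need.

## 2. Joint Inventory Placement and Online Demand Fulfillment Model

There are $I\ge1$ warehouses and $J\ge2$ regions, and we write $K=\min\{I,J\}$. Inventory comes in whole units. Given a budget $\gamma$, the decision maker chooses a placement in $U=\{\kappa\in\mathbb Z_+^I:\sum_i\kappa_i\le\gamma\}$.

In each of $T$ periods one order arrives, independently of the past, from region $j$ with known probability $\lambda_j>0$. It is either served by a warehouse $i$ that has stock, at cost $c_{ij}$, or lost, at cost $c_{0j}$. Thus the actions are indexed by $[I]_0=\{0,\dots,I\}$. An action $i$ is *available* if $i=0$ or warehouse $i$ has stock. All costs lie in $[0,c_{\max}]$.

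Policies are nonanticipating and may randomize. We write $c^\pi(\kappa)$ for the total cost of policy $\pi$ started from $\kappa$. For a set $G$ of regions, $\lambda(G)=\sum_{j\in G}\lambda_j$. Unit vectors are denoted by $e_i$ and $e_j$, with $e_0=0$.

### 2.1. Deterministic Demand Fulfillment Problem

For real vectors $\kappa,z\ge0$, let

$$F(\kappa,z)=\min\Bigl\{\sum_{i\in[I]_0}\sum_{j\in[J]}c_{ij}x_{ij}\;:\;\sum_{i\in[I]_0}x_{ij}=z_j\ (j\in[J]),\ \ \sum_jx_{ij}\le\kappa_i\ (i\in[I]),\ \ x\ge0\Bigr\}.$$

Let $X(\kappa,z)$ be the lexicographically smallest optimal solution, for a fixed order of the variables. It is a vertex, so it is integral when $\kappa$ and $z$ are.

For prices $\nu\in[0,c_{\max}]^I$, put $\nu_0=0$ and

$$\mu_j(\nu)=\min_{i\in[I]_0}(c_{ij}+\nu_i),\qquad r_{ij}(\nu)=c_{ij}+\nu_i-\mu_j(\nu)\in[0,2c_{\max}].$$

Linear programming duality gives

$$F(\kappa,z)=\max_{\nu\in[0,c_{\max}]^I}\{\mu(\nu)\cdot z-\nu\cdot\kappa\}.\tag{2}$$

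The cap on prices loses nothing, because lowering a larger price to $c_{\max}$ leaves $\mu$ unchanged. By complementary slackness, a feasible $x$ and a price vector $\nu$ are both optimal exactly when $r_{ij}(\nu)=0$ on the support of $x$ and $\nu_i=0$ at every warehouse with unused stock.

### 2.2. Minimum-Inventory Regret

Let $Z^{\rm tot}$ count the orders from each region over the whole horizon.

**Definition 2.1** (Arlotto et al., 2024). The *fixed-inventory regret* of $\pi$ at $\kappa$ is $\mathbb E[c^\pi(\kappa)]-\mathbb E[F(\kappa,Z^{\rm tot})]$. The *minimum-inventory regret* is

$$\operatorname{Reg}(\pi)=\min_{\kappa\in U}\mathbb E[c^\pi(\kappa)]-\min_{\kappa\in U}\mathbb E[F(\kappa,Z^{\rm tot})].$$

Let $\kappa^{\rm off}$ attain the second minimum. Running $\pi$ from $\kappa^{\rm off}$ shows that any bound on the fixed-inventory regret that holds for all $\kappa$ also bounds $\operatorname{Reg}(\pi)$. If the benchmark were allowed fractional placements, our lower bounds would still hold, and rounding down would add at most $Ic_{\max}$ to our upper bounds.

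### 2.3. Effective Network Size

**Definition 2.2.** Let $v_j=\min\{\lambda_j,1-\lambda_j\}$ and $v(G)=\sum_{j\in G}v_j$. The *effective size* is

$$d=d(I,\lambda)=\max\Bigl\{\Bigl(\sum_{i=1}^I\sqrt{v(G_i)}\Bigr)^2:\ G_1,\dots,G_I\subseteq[J]\text{ disjoint, possibly empty}\Bigr\}.$$

We have $\lambda_{\min}\le v_j\le\lambda_j$. Taking a single group for the lower bound, and using the Cauchy–Schwarz inequality for the upper bound, gives

$$J\lambda_{\min}\le d\le K.\tag{3}$$

For equally likely regions, $K/2\le d\le K$. For skewed demand, $d$ can be much smaller, since it never exceeds $(\sum_j\sqrt{\lambda_j})^2$.

## 3. Fulfillment Policies and Their Regret

We first state a limit that applies to every policy, and then describe a policy that attains it.

### 3.1. A Lower Bound for All Policies

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every $I\ge1$, $J\ge3$, arrival vector $\lambda$ and horizon $T\ge13000\,d/\lambda_{\min}^2$, there are costs in $\{0,c_{\max}/2,c_{\max}\}$ and a budget $\gamma$ such that every policy $\pi$ satisfies*

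$$\operatorname{Reg}(\pi)\ge c\,\frac{c_{\max}\,d}{\lambda_{\min}}.$$

### 3.2. Buffered Fulfillment Policy (BF)

In period $T$, the policy takes a cheapest available action. In a period $t<T$ with current inventory $\kappa$, it sets

$$n=T-t,\qquad z=n\lambda,\qquad B=n\lambda_{\min}/4,$$

and proceeds as follows.

1. Compute the fluid fractions $\phi_{ij}=X_{ij}(\kappa,z)/z_j$.
2. For $i\in[I]$, compute the safety stock $b_i$ from
$$\sigma_i=\Bigl(\sum_jv_j\phi_{ij}^2\Bigr)^{1/2},\qquad \bar\sigma=\max\Bigl\{\sqrt{\lambda_{\min}},\ \sum_{k\in[I]}\sigma_k\Bigr\},\qquad b_i=\frac{B\sigma_i}{2\bar\sigma}.$$
3. If the order comes from region $j$, take action $i\in[I]_0$ with probability
$$\psi_{ij}=\frac{X_{ij}(\kappa-b,\ z-Be_j)}{z_j-B}.$$

Step 3 is well defined because $B\le z_j/4$ and

$$b_i\le\frac n8\sqrt{\lambda_{\min}}\,\sigma_i\le\frac n8\sum_j\lambda_j\phi_{ij}\le\frac{\kappa_i}8 .$$

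It never selects an empty warehouse. The policy solves two transportation problems per period and does not need to compute $d$.

**Theorem 3.2.** *For every instance, horizon and placement, the fixed-inventory regret of* BF *is at most $112\,c_{\max}d/\lambda_{\min}$. Consequently,*

$$\operatorname{Reg}(\mathrm{BF})\le112\,\frac{c_{\max}\,d}{\lambda_{\min}}\le112\,\frac{c_{\max}\min\{I,J\}}{\lambda_{\min}}.$$

The same policy has the optimal worst-case order at shorter horizons. We prove this in Appendix B.

**Corollary 3.3.** *Fix $I\ge1$, $J\ge3$, $T\ge2$ and $0<\varepsilon\le1/J$. The supremum of $\inf_\pi\operatorname{Reg}(\pi)$ over all costs in $[0,c_{\max}]$, all budgets and all $\lambda$ with $\lambda_{\min}\ge\varepsilon$ is*

$$\Theta\bigl(c_{\max}\min\{T,\ \sqrt{KT},\ K/\varepsilon\}\bigr),$$

*with absolute constants. The upper bound is attained by* BF.

### 3.3. Score-based Fulfillment Policy (SF)

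In period $t$, this policy finds an optimal solution $\hat x$ of $F(\kappa,(T-t+1)\lambda)$. It answers an order from region $j$ with an action that maximizes $\hat x_{ij}$.

**Theorem 3.4.** *There is an absolute constant $C$ such that the fixed-inventory regret of* SF *at every placement, and hence $\operatorname{Reg}(\mathrm{SF})$, is at most $C\,c_{\max}(I+1)^2K/\lambda_{\min}$.*

## 4. Regret Analysis

Sections 4.1, 4.2 and 4.3 prove Theorems 3.1, 3.2 and 3.4. They share four lemmas, whose proofs are in Appendix A. The first two concern the transportation problem.

**Lemma 4.1.** *Let $\kappa,\kappa',z\ge0$.*

*(a) If $\kappa'\ge\kappa$ and $\beta\ge\|\kappa'-\kappa\|_1$, then $X_{ij}(\kappa',z+\beta e_j)\ge X_{ij}(\kappa,z)$ for all $i\in[I]_0$ and $j\in[J]$.*

*(b) If $x'$ is optimal for $(\kappa',z)$, then some optimal $x$ for $(\kappa,z)$ satisfies $|x_{ij}-x'_{ij}|\le\|\kappa'-\kappa\|_1$ for all $i,j$.*

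**Lemma 4.2.** *For integer vectors $\kappa,Z\ge0$, there is an optimal price vector $\nu$ for $(\kappa,Z)$ such that, for every $j$ and every available $i$,*

$$c_{ij}+F(\kappa-e_i,Z)-F(\kappa,Z+e_j)=r_{ij}(\nu).\tag{4}$$

Suppose that period $t$ starts with inventory $\kappa$, the order comes from $j$, the policy takes action $i$, and $Z$ counts the orders *after* period $t$. Denote the left side of (4) by $\Delta_t$. These terms telescope, so the fixed-inventory regret equals $\sum_t\mathbb E[\Delta_t]$. This is the compensated coupling. Lemma 4.2 adds that one price vector, depending only on $(\kappa,Z)$, represents $\Delta_t$ for all $i$ and $j$ at once.

The other two lemmas control demand fluctuations. For $f\in\mathbb R_+^J$, write $\|f\|_v=(\sum_jv_jf_j^2)^{1/2}$.

**Lemma 4.3.** *If $f\ge0$ and the region $\mathbf j$ has law $\lambda$, then*

$$\operatorname{Var}(f_{\mathbf j})\le\|f\|_v^2,\qquad|f_{\mathbf j}-\mathbb Ef_{\mathbf j}|\le\|f\|_v/\sqrt{\lambda_{\min}}.$$

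*If $\phi\ge0$ and $\sum_{i\in[I]}\phi_{ij}\le1$ for each $j$, then $\sum_{i\in[I]}\|\phi_{i\cdot}\|_v\le\sqrt d$.*

**Lemma 4.4.** *Let $a>0$. Let $S_n$ be a sum of $n$ i.i.d. centered variables, each with variance at most $\sigma^2$ and absolute value at most $\sigma/a$. Then $\mathbb ES_n^4\le4\sigma^4n^2$ for $n\ge a^{-2}$, and*

$$\mathbb E(|S_n|-a\sigma n)^+\le\sigma g_a(n),\qquad g_a(n)=\begin{cases}\sqrt n,&n<a^{-2},\\ 27/(64a^3n),&n\ge a^{-2}.\end{cases}$$

*If $a\le1/4$, then $\sum_{n\ge1}g_a(n)/n\le5/(2a)$.*

### 4.1. Minimum-Inventory Regret Analysis for Arbitrary Policies

In the following instances, each warehouse has its own local customers. One further group of customers can use the leftover stock of any of these warehouses.

**Example 4.5.** Take $1\le m\le I$ and disjoint nonempty sets $G_0,G_1,\dots,G_m\subseteq[J]$. Measure costs in units of $c_{\max}/2$. For $i\in[m]$, let $c_{ij}=0$ if $j\in G_i$ (a *local* order) and $c_{ij}=1$ if $j\in G_0$ (a *shared* order). All other costs, including those of lost sales, equal $2$. Define

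$$q=\lambda(G_0),\quad p_i=\lambda(G_i),\quad\omega_i=\sqrt{p_i(1-p_i)},\quad h=\sum_{i=1}^m\omega_i,\quad L=\frac{h^2}q,\quad\tau=\frac{h^2}{q^2}.$$

With $a=q/(4h)$, set $\kappa_i^*=\lceil p_iT+a\omega_iT\rceil$ for $i\in[m]$, and let $\gamma=\sum_{i\in[m]}\kappa_i^*$.

Over a long horizon, the offline solution can serve nearly all local orders and give nearly all leftovers to shared orders. Near the end of the horizon, however, too few shared orders remain to absorb the local fluctuations. An online policy then loses either local orders or stock, whatever inventory it holds.

**Proposition 4.6.** *In Example 4.5, suppose that $T\ge13000\,\tau$ and that one of the following holds:*

*(i) $\omega_ih\ge6q$ for all $i\in[m]$;*

*(ii) $m=1$, $q\le p_1$ and $p_1+q\le2/3$.*

*Then $L\ge1/2$, and every policy satisfies $\operatorname{Reg}(\pi)\ge c_{\max}L/192$.*

*Proof.* In case (ii), $\min\{p_1,1-p_1\}\ge q$, so $\omega_1^2\ge q/2$. Hence in both cases $\omega_ih\ge q/2$ for all $i$, and $L\ge1/2$.

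*Step 1: reduction to waste.* Let $N$ be the total number of local orders. Let $A$ be the number of orders served at cost $0$, and $Q$ the number served at cost $1$. Define the *waste*

$$W=(N-A)+(\gamma-A-Q).$$

The total cost is $2T-2A-Q=2T-N-\gamma+W$, so differences in expected cost equal differences in expected waste.

Let $N_i$ count the orders from $G_i$ in the last $n$ periods. For $k\in\mathbb Z_+^m$, put

$$w_n(k)=\mathbb E\Bigl[\sum_{i=1}^m(N_i-k_i)^++\Bigl(\sum_{i=1}^m(k_i-N_i)^+-N_0\Bigr)^+\Bigr].$$

An offline plan that starts from $\kappa^*$, serves local orders first and then serves shared orders has expected waste $w_T(\kappa^*)$.

Now take any placement and policy, and let $k$ be its stock in warehouses $1,\dots,m$ when $n$ periods remain. Then $N-A\ge\sum_i(N_i-k_i)^+$. Also, at least $(\sum_i(k_i-N_i)^+-N_0)^+$ units are never used at cost $0$ or $1$. Since $k$ is independent of the last $n$ orders, for every $n\le T$,

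$$\operatorname{Reg}(\pi)\ge\frac{c_{\max}}2\Bigl(\inf_kw_n(k)-w_T(\kappa^*)\Bigr).\tag{5}$$

*Step 2: offline waste.* Take $n=T$ and write $\delta_i=N_i-p_iT$. We have $a\le\omega_i$ and $T\ge16\tau=a^{-2}$. Therefore $a\omega_iT\ge1$ and $\kappa_i^*\le p_iT+2a\omega_iT$. It follows that

$$(N_i-\kappa_i^*)^+\le(\delta_i-a\omega_iT)^+,\qquad(\kappa_i^*-N_i)^+\le3a\omega_iT+(-\delta_i-a\omega_iT)^+.$$

Since $3ahT=3qT/4$,

$$w_T(\kappa^*)\le\sum_{i=1}^m\mathbb E(|\delta_i|-a\omega_iT)^++\mathbb E\bigl(|N_0-qT|-qT/4\bigr)^+.$$

Apply Lemma 4.4 with parameters $(\omega_i,a)$ to the terms of the sum, and with $(\sqrt q,\sqrt q/4)$ to the last term. The second branch of $g$ applies throughout, because $T\ge32\tau\ge16\tau/L=16/q$. We obtain

$$w_T(\kappa^*)\le\frac{27h^4}{q^3T}+\frac{27}{qT}=27\Bigl(L+\frac1L\Bigr)\frac\tau T\le\frac{135L\tau}T\le\frac L{96}.\tag{6}$$

*Step 3: online waste in case (i).* Take $n=\lceil\tau/36\rceil$. Then $s_i^2:=\operatorname{Var}(N_i)=n\omega_i^2\ge1$. Let $D_i$ be the difference of two independent copies of $N_i$. It is a sum of $n$ symmetric variables with values in $\{-1,0,1\}$, so

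$$\mathbb ED_i^2=2s_i^2,\qquad\mathbb ED_i^4\le2s_i^2+12s_i^4\le14s_i^4.$$

By the triangle and Hölder inequalities, for any $k_i$,

$$\mathbb E|N_i-k_i|\ge\frac12\,\mathbb E|D_i|\ge\frac{(\mathbb ED_i^2)^{3/2}}{2(\mathbb ED_i^4)^{1/2}}\ge\frac{s_i}3.$$

Moreover, $\tau\ge36/\omega_1^2\ge144$, so $n\le T$ and $q=L/\tau\le L/144$. Thus

$$w_n(k)\ge\sum_{i=1}^m\mathbb E|N_i-k_i|-qn\ge\frac{h\sqrt\tau}{18}-\frac{q\tau}{36}-q\ge\frac L{48}.$$

*Step 4: online waste in case (ii).* If $L\ge6$, then (i) holds, so assume $L<6$. Put $x=p_1+q$ and $n=\lfloor1/x\rfloor$. Then $1/(2x)\le n\le1/q\le T$. For $k=0$ we have $w_n(0)=np_1\ge1/4$. For $k\ge1$,

$$w_n(k)\ge\mathbb P(N_0=N_1=0)\ge(1-x)^{1/x}\ge3^{-3/2}>1/6.$$

Again $\inf_kw_n(k)\ge L/48$. In both cases, (5) and (6) give the claim. Q.E.D.

It remains to choose the groups for a given arrival vector.

*Proof of Theorem 3.1.* Order the regions so that $\lambda_1\ge\dots\ge\lambda_J$. Take $G_0=\{J\}$, so $q=\lambda_{\min}$. Among all families of at most $I$ disjoint nonempty subsets of $[J-1]$, choose one that maximizes $h$. We claim that

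$$\sqrt d/5\le h\le\sqrt d.\tag{7}$$

Lemma 4.3, applied to the indicator of $G_i$, gives $\omega_i^2\le v(G_i)$. This proves the upper bound.

For the lower bound, let $V=v([J])$, so that $V\le\min\{1,2(1-\lambda_1)\}$. If $\lambda_1\ge1/3$, the single group $\{1\}$ shows that $h^2\ge V/6$. Otherwise, some initial segment of the regions has mass in $[1/3,2/3)$. It omits $J$ and shows that $h^2\ge2/9\ge V/6$.

Now take a family attaining $d$. Discard any group that contains $J$ or has $\lambda$-mass above $1/2$. At most two groups are discarded, and together they contribute at most $\sqrt{2V}\le\sqrt{12}\,h$ to $\sqrt d$. Each remaining group satisfies $v(G)\le2\lambda(G)(1-\lambda(G))$, so these groups contribute at most $\sqrt2\,h$. This proves (7).

By (7), every family of subsets of $[J-1]$ has $\tau\le d/\lambda_{\min}^2$, so the horizon condition of Proposition 4.6 holds. Each group has $p_i\ge q$ and $1-p_i\ge q$, so $\omega_i^2\ge q/2$.

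If $h^2\ge72q$, condition (i) holds, and the regret is at least $c_{\max}d/(4800\lambda_{\min})$. Otherwise, $d/\lambda_{\min}<1800$, and we use the single group $G_1=\{J-1\}$ instead. Condition (ii) holds because $J\ge3$. The regret is then at least $c_{\max}/384$, which is again at least an absolute constant times $c_{\max}d/\lambda_{\min}$. Q.E.D.

### 4.2. Minimum-Inventory Regret Analysis for Buffered Fulfillment

Fix a period $t<T$ and its starting inventory $\kappa$, and use the notation of Section 3.2. The columns of $\psi$ come from $J$ different linear programs. Nevertheless,

$$(z_j-B)\,\psi_{ij}\le X_{ij}(\kappa+u,z)\quad\text{for all }i,j,\text{ whenever }|u_k|\le b_k\text{ for all }k\in[I].\tag{8}$$

Indeed, $\kappa+u\ge\kappa-b$ and $\|u+b\|_1\le2\|b\|_1\le B$, so Lemma 4.1(a) applies to each column. Taking $u=0$ gives

$$\psi_{ij}\le\tfrac43\,\phi_{ij}.\tag{9}$$

The next proposition turns (8) into a joint bound on the losses of all regions.

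**Proposition 4.7.** *Let $Z\ge0$, and let $\nu$ be an optimal price vector for $(\kappa,Z)$. Put*

$$\delta=Z-z,\qquad\rho_j=\sum_{i\in[I]_0}\psi_{ij}\,r_{ij}(\nu),\qquad\xi_i=\sum_j\psi_{ij}\,\delta_j\quad(i\in[I]).$$

*Then*

$$\sum_j(Z_j-B)\rho_j\le c_{\max}\sum_{i\in[I]}(|\xi_i|-b_i)^+.$$

*Proof.* Take any $u$ as in (8). Let $x^\circ=X(\kappa+u,z)$, and let $\nu^\circ$ be an optimal price vector for $(\kappa+u,z)$. Write $\alpha=\nu-\nu^\circ$ and $\eta=\mu(\nu)-\mu(\nu^\circ)$. Using (8), then the feasibility of $x^\circ$, and then (2),

$$\begin{aligned}\sum_j(z_j-B)\rho_j&\le\sum_{i,j}x^\circ_{ij}\,r_{ij}(\nu)\\&\le F(\kappa+u,z)+\nu\cdot(\kappa+u)-\mu(\nu)\cdot z\\&=\alpha\cdot(\kappa+u)-\eta\cdot z.\end{aligned}$$

Because $\nu$ is at least as good as $\nu^\circ$ for $(\kappa,Z)$, we have $\alpha\cdot\kappa\le\eta\cdot Z$. Hence

$$\sum_j(z_j-B)\rho_j\le\alpha\cdot u+\eta\cdot\delta.\tag{10}$$

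If $\psi_{ij}>0$, then $x^\circ_{ij}>0$ by (8), so $r_{ij}(\nu^\circ)=0$. Each column of $\psi$ sums to one, and therefore

$$\rho_j=\sum_{i\in[I]_0}\psi_{ij}\bigl(r_{ij}(\nu)-r_{ij}(\nu^\circ)\bigr)=\sum_{i\in[I]}\psi_{ij}\alpha_i-\eta_j.$$

This gives $\rho\cdot\delta=\alpha\cdot\xi-\eta\cdot\delta$. Adding it to (10) cancels the term $\eta\cdot\delta$:

$$\sum_j(Z_j-B)\rho_j\le\alpha\cdot(u+\xi)\le c_{\max}\|u+\xi\|_1.$$

Finally, choose $u_i$ to be the point of $[-b_i,b_i]$ nearest to $-\xi_i$. Q.E.D.

*Proof of Theorem 3.2.* The last decision is optimal, so $\Delta_T=0$. Fix $t<T$ and condition on the starting inventory $\kappa$. Let $Z$ count the $n$ later orders, and take $\nu$ from Lemma 4.2. The current order and action are independent of $Z$, so

$$\mathbb E[\Delta_t\mid\kappa]=\sum_j\lambda_j\,\mathbb E\rho_j=\frac1n\sum_jz_j\,\mathbb E\rho_j.\tag{11}$$

Since $B\le z_j/4$ and $0\le\rho_j\le2c_{\max}$,

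$$\tfrac12z_j\rho_j\le\bigl(\tfrac34z_j-B\bigr)\rho_j\le(Z_j-B)\rho_j+2c_{\max}\bigl(|\delta_j|-z_j/4\bigr)^+.$$

Proposition 4.7 now yields

$$\mathbb E[\Delta_t\mid\kappa]\le\frac{2c_{\max}}n\Bigl[\sum_{i\in[I]}\mathbb E(|\xi_i|-b_i)^++2\sum_j\mathbb E\bigl(|\delta_j|-z_j/4\bigr)^+\Bigr].\tag{12}$$

Each $\xi_i$ is a sum of $n$ independent copies of $\psi_{i\mathbf j}-\mathbb E\psi_{i\mathbf j}$. Set

$$\sigma=\tfrac43\sigma_i,\qquad a=\frac{3\lambda_{\min}}{32\sqrt d}.$$

By (3), $a\le\min\{\sqrt{\lambda_{\min}},1/4\}$. By (9) and Lemma 4.3, the summands have variance at most $\sigma^2$ and absolute value at most $\sigma/a$. Lemma 4.3 and (3) also give $\bar\sigma\le\sqrt d$, and hence $b_i\ge a\sigma n$. By Lemma 4.4, the first sum in (12) is at most

$$\tfrac43\,g_a(n)\sum_i\sigma_i\le\tfrac43\sqrt d\,g_a(n).$$

The same lemma bounds the $j$th term of the second sum by $\sqrt{\lambda_j}\,g_{a_j}(n)$, where $a_j=\sqrt{\lambda_j}/4$.

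These bounds do not depend on $\kappa$. Summing over $n$ and using (3),

$$\begin{aligned}\sum_t\mathbb E[\Delta_t]&\le2c_{\max}\Bigl[\frac43\sqrt d\cdot\frac5{2a}+2\sum_j\sqrt{\lambda_j}\cdot\frac5{2a_j}\Bigr]\\&=c_{\max}\Bigl[\frac{640}9\cdot\frac d{\lambda_{\min}}+40J\Bigr]\le112\,\frac{c_{\max}d}{\lambda_{\min}}.\end{aligned}$$

Q.E.D.

### 4.3. Minimum-Inventory Regret Analysis for Score-based Fulfillment

*Proof of Theorem 3.4.* The last period contributes at most $2c_{\max}$. Fix $n=T-t\ge1$. Condition on the inventory $\kappa$, the fluid solution $\hat x$, and the action $i(j)$ selected for each region. Put $\phi_{ij}=\hat x_{ij}/((n+1)\lambda_j)$, so that $\phi_{i(j)j}\ge1/(I+1)$.

Let $Z$ count the later orders, take $\nu$ from Lemma 4.2, and define

$$\rho_j=r_{i(j)j}(\nu),\qquad\zeta_i=\sum_j\phi_{ij}\bigl(Z_j-(n+1)\lambda_j\bigr)\quad(i\in[I]),\qquad M=\|\zeta\|_1.$$

The conditional expectation of $\Delta_t$ is $\sum_j\lambda_j\mathbb E\rho_j$.

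The plan $x'_{ij}=\phi_{ij}Z_j$ is feasible for $(\kappa+\zeta,Z)$. It leaves the same unused stock as $\hat x$, and its support lies in that of $\hat x$. Thus $x'$ and any optimal fluid price vector $\nu^\circ$ are optimal for $(\kappa+\zeta,Z)$. With $\alpha=\nu-\nu^\circ$ and $\eta=\mu(\nu)-\mu(\nu^\circ)$, the calculation leading to (10) gives

$$\sum_{i,j}x'_{ij}\,r_{ij}(\nu)\le\alpha\cdot(\kappa+\zeta)-\eta\cdot Z\le\alpha\cdot\zeta\le c_{\max}M.$$

Hence $\sum_jZ_j\rho_j\le(I+1)c_{\max}M$. In addition, Lemma 4.1(b) and complementary slackness show that $\rho_j=0$ whenever $Z_j>(I+1)M$.

Let $\theta=\lambda_{\min}/(2(I+1))$. Treating separately the regions with $Z_j<n\lambda_j/2$, we get

$$\sum_j\lambda_j\rho_j\le\frac{2(I+1)c_{\max}}n\,M\,\mathbf 1\{M\ge\theta n\}+2c_{\max}\sum_j\lambda_j\mathbf 1\{Z_j<n\lambda_j/2\}.$$

The Chernoff bound gives $\mathbb P(Z_j<n\lambda_j/2)\le e^{-n\lambda_j/8}$. The last term therefore contributes at most $16Jc_{\max}\le16c_{\max}/\lambda_{\min}$ over all $n$.

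For the first term, $M\le1+\sum_{i\in[I]}|\sum_j\phi_{ij}(Z_j-n\lambda_j)|$. Lemma 4.3 gives $\mathbb EM\le2\sqrt{Kn}$. For $n\ge1/\lambda_{\min}$, Minkowski's inequality and Lemma 4.4 with $a=\sqrt{\lambda_{\min}}$ give $(\mathbb EM^4)^{1/4}\le3\sqrt{Kn}$. Splitting at $n_0=K/\theta^2\ge1/\lambda_{\min}$,

$$\sum_{n=1}^{T-1}\frac{\mathbb E[M\mathbf 1\{M\ge\theta n\}]}n\le\sum_{n<n_0}2\sqrt{\frac Kn}+\sum_{n\ge n_0}\frac{81K^2}{\theta^3n^2}\le\frac{166K}\theta.$$

Multiplying by $2(I+1)c_{\max}$ completes the proof. Q.E.D.

## 5. Conclusion

For every number of warehouses and every arrival distribution on at least three regions, the best horizon-independent regret guarantee has order $c_{\max}d/\lambda_{\min}$. Buffered fulfillment attains this order from the offline placement, and no choice of placement and policy improves it in the worst case. We have not optimized the absolute constants, and those in the lower bounds are very loose. The exact dependence of score-based fulfillment on the number of warehouses remains open.

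## Appendix A: Proofs of the Lemmas in Section 4

*Proof of Lemma 4.1.* Form a network whose nodes are the warehouses, the regions and a root $0$. For $i\in[I]_0$, an arc from $i$ to region $j$ carries $x_{ij}$. For $i\in[I]$, an arc of cost zero from $i$ to the root carries the unused stock. Feasible plans are exactly the nonnegative flows with net supply $\kappa_i$ at warehouse $i$, $-z_j$ at region $j$, and $\sum_jz_j-\sum_i\kappa_i$ at the root.

Let $x$ and $x'$ be feasible flows for two sets of data. By flow decomposition (Ahuja et al., 1993, Section 3.5), $x'-x$ is a positive combination of simple paths and simple cycles with the following properties:

- An arc is traversed forward only where $x'>x$, and backward only where $x'<x$.
- Each path leads from a node whose net supply has increased to one whose net supply has decreased.
- The total weight of the paths equals the sum of the increases in net supply.

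If a cycle with signed incidence vector $\chi$ occurs, then $x+\epsilon\chi$ and $x'-\epsilon\chi$ are feasible for their respective problems for small $\epsilon>0$. The unused-stock arcs form a star, so $\chi$ changes at least one variable $x_{ij}$.

(a) Let $x=X(\kappa,z)$ and $x'=X(\kappa',z+\beta e_j)$. If a cycle occurred, optimality of both flows would force its cost to be zero. One of the two perturbed flows would then be a lexicographically smaller optimum. So no cycle occurs.

The net supply of the root changes by $\beta-\|\kappa'-\kappa\|_1\ge0$. Thus region $j$ is the only node whose net supply can decrease, and every path ends there. A simple path visits $j$ only once, and all arcs at $j$ point into $j$. No path therefore traverses an arc at $j$ backward, which proves $x'_{ij}\ge x_{ij}$.

(b) This is the inventory counterpart of Lemma B.7 of Arlotto et al. (2024). Choose an optimal $x$ for $(\kappa,z)$ that minimizes $\sum_{i,j}|x_{ij}-x'_{ij}|$. A cycle would have cost zero and would move $x$ closer to $x'$, so only paths occur. Their total weight is

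$$\max\{\|(\kappa'-\kappa)^+\|_1,\ \|(\kappa-\kappa')^+\|_1\}\le\|\kappa'-\kappa\|_1,$$

and each uses any arc at most once. Q.E.D.

*Proof of Lemma 4.2.* For available $i$, set $\nu_i=F(\kappa-e_i,Z)-F(\kappa,Z)$. This lies in $[0,c_{\max}]$, because a removed unit can be replaced by a lost sale. For an empty warehouse, set $\nu_i=c_{\max}$. Such a warehouse does not affect $\mu(\nu)$. By integrality,

$$F(\kappa,Z+e_j)=\min_{k\text{ available}}\{c_{kj}+F(\kappa-e_k,Z)\}=F(\kappa,Z)+\mu_j(\nu),$$

which proves (4).

To show that $\nu$ is optimal, we check complementary slackness with the integral plan $x=X(\kappa,Z)$. If $x_{ij}\ge1$, then $X_{ij}(\kappa,Z+e_j)\ge1$ by Lemma 4.1(a). Removing that unit shows that the left side of (4) is at most zero, so $r_{ij}(\nu)=0$. If warehouse $i$ has unused stock under $x$, it has a whole unused unit. Then $x$ is feasible for $(\kappa-e_i,Z)$, and $\nu_i=0$. Q.E.D.

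*Proof of Lemma 4.3.* If all $\lambda_j\le1/2$, then $\|f\|_v^2=\mathbb Ef_{\mathbf j}^2$, which bounds the variance. Otherwise, say $\lambda_1>1/2$. Since $f\ge0$,

$$\operatorname{Var}(f_{\mathbf j})\le\sum_{j\ne1}\lambda_j(f_j-f_1)^2\le\sum_{j\ne1}\lambda_jf_j^2+(1-\lambda_1)f_1^2=\|f\|_v^2.$$

Next, $|f_{\mathbf j}-\mathbb Ef_{\mathbf j}|\le\max_jf_j\le\|f\|_v/\sqrt{\lambda_{\min}}$, because $v_j\ge\lambda_{\min}$.

Finally, $\sum_i\|\phi_{i\cdot}\|_v$ is a convex function on a product of simplices, so it is maximized at a vertex. A vertex assigns each region to at most one warehouse, and the value there is at most $\sqrt d$ by Definition 2.2. Q.E.D.

*Proof of Lemma 4.4.* We may assume $\sigma>0$. The bound $\mathbb E|S_n|\le\sigma\sqrt n$ covers $n<a^{-2}$. For $n\ge a^{-2}$,

$$\mathbb ES_n^4\le n\sigma^4/a^2+3n^2\sigma^4\le4n^2\sigma^4.$$

Now apply the inequality $(x-y)^+\le27x^4/(256y^3)$, valid for $x\ge0$ and $y>0$, with $y=a\sigma n$. This gives the second branch of $g_a$. For $a\le1/4$,

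$$\sum_{n\ge1}\frac{g_a(n)}n\le\frac2a+\frac{27}{64a^3}\,(a^4+a^2)\le\frac5{2a}.$$

Q.E.D.

## Appendix B: Regret at Every Horizon

*Proof of Corollary 3.3.* Write $\Phi=\min\{T,\sqrt{KT},K/\varepsilon\}$.

*Upper bound.* The bound $c_{\max}T$ is immediate, and Theorem 3.2 gives $112\,c_{\max}K/\varepsilon$. For the remaining bound, take $u=0$ in (10). Then $\nu^\circ$ can be chosen independently of $Z$, and $\mathbb E\delta=0$. By (11),

$$\tfrac34\,n\,\mathbb E[\Delta_t\mid\kappa]\le\mathbb E\sup_{\nu\in[0,c_{\max}]^I}\mu(\nu)\cdot\delta.\tag{13}$$

The right side is at most $c_{\max}\mathbb E\|\delta\|_1\le c_{\max}\sqrt{Jn}$.

To bound it in terms of $I$, we use Dudley's inequality (Vershynin, 2018, Theorem 8.1.3). It states that if a centered process has increments whose sub-Gaussian norm is at most $s$ times a metric, then its expected supremum is at most $Cs\int_0^\infty\sqrt{\log\mathcal N(x)}\,dx$. Here $\mathcal N(x)$ is the covering number at radius $x$, and $C$ is absolute.

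We have $|\mu_j(\nu)-\mu_j(\nu')|\le\|\nu-\nu'\|_\infty$ for every $j$. By Hoeffding's inequality, the process in (13) satisfies the hypothesis for the sup-norm with $s=O(\sqrt n)$. The price cube has $\mathcal N(x)\le(2c_{\max}/x)^I$ for $x\le c_{\max}$, and $\mathcal N(x)=1$ for larger $x$. So the right side of (13) is also $O(c_{\max}\sqrt{In})$. Summing $\mathbb E[\Delta_t]=O(c_{\max}\sqrt{K/n})$ over $n<T$ gives $O(c_{\max}\sqrt{KT})$.

*Lower bound when $\Phi\ge10^9$.* Here $T\ge10^9$. Also $\varepsilon\le1/192$, because $\Phi\le J/\varepsilon\le\varepsilon^{-2}$. Set

$$m=\bigl\lceil\min\{K/4,\ T/10^9\}\bigr\rceil,\qquad q_0=\max\bigl\{\varepsilon,\ 81\sqrt{m/T}\bigr\}\le1/192.$$

Choose $\lambda$ and $G_0$ as follows.

- If $q_0\le1/J$, let $G_0$ be one region of probability $q_0$, and make the other regions equally likely.
- If $q_0>1/J$, make all regions equally likely, and put $\lceil q_0J\rceil$ of them in $G_0$.

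In both cases $\lambda_{\min}\ge\varepsilon$ and $q_0\le q\le2q_0$. The number $J'$ of regions outside $G_0$ satisfies $J'\ge2\lceil J/4\rceil\ge2m$.

Form $m$ groups, each containing $\lfloor J'/(2m)\rfloor$ of these regions. Their common mass lies in $[1/(8m),1/(2m)]$. Hence

$$\frac m{16}\le h^2\le\frac m2,\qquad\omega_ih\ge\frac1{16}\ge6q,\qquad\tau\le\frac m{2q_0^2}\le\frac T{13000}.$$

Proposition 4.6(i) applies, with

$$L\ge\frac m{32q_0}=\frac1{32}\min\Bigl\{\frac m\varepsilon,\ \frac{\sqrt{mT}}{81}\Bigr\}.$$

Since $m\ge K/4$ or $m\ge T/10^9$, this is at least an absolute constant times $\Phi$.

*Lower bound when $\Phi<10^9$.* It suffices to obtain regret at least an absolute constant times $c_{\max}$. Use Example 4.5 with equally likely regions, $m=1$ and $|G_0|=|G_1|=\lfloor J/3\rfloor$. Then $p_1=q\in[1/5,1/3]$ and $\tau\le4$, so Proposition 4.6(ii) covers $T\ge52000$.

For $2\le T<52000$, keep these costs and take $\gamma=1$. No policy ever costs less than the offline solution with the unit at warehouse 1. With probability at least $5^{-(T-1)}$, the first $T-2$ orders lie outside $G_0\cup G_1$ and the next lies in $G_0$. On this event:

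- If the policy holds the unit at warehouse 1 after period $T-1$, it loses $c_{\max}/2$ when the last order lies outside $G_0\cup G_1$.
- Otherwise, it loses at least $c_{\max}/2$ when the last order lies in $G_1$.

The regret is therefore at least $5^{-T}c_{\max}/2$, which suffices because $T$ is bounded. Q.E.D.
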